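# The price of hindsight in Stochastic Online Convex Optimization. Application to probabilistic forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic regret compares the conditional risks of an algorithm with those of the best competitor in hindsight. In a dependent environment this competitor is random, and we determine what this costs. For linear losses the minimax stochastic regret is asymptotically twice the deterministic one. Under stochastic exp-concavity it is four times as large: it is equivalent to $(2d/\alpha)\log T$, and Online Newton Step with parameter $\alpha/2$ attains it. For the aggregation of $K$ experts under the quadratic loss, the minimax bound at confidence $1-\delta$ is equivalent to $\frac12\big(\sqrt{\log K}+\sqrt{\log(K/\delta)}\big)^2$. The lower bounds use signs that look exactly like fair coin tosses while their conditional means add up to about twice their sum.

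## 1 Introduction

We work in the Stochastic Online Convex Optimization (SOCO) framework of Wintenberger (2021). Random losses $\ell_t$ on a convex body $\mathcal K\subset\mathbb R^d$ are adapted to a filtration $(\mathcal F_t)$, and $L_t=\mathbb E_{t-1}[\ell_t]$ is the conditional risk. Predictions $x_t$ are evaluated by

$$Regret_T=\sup_{x\in\mathcal K}R_T(x),\qquad R_T(x)=\sum_{t=1}^T\big(L_t(x_t)-L_t(x)\big).\tag{1}$$

For deterministic or iid losses, the best competitor in (1) is not random. For a time series it depends on the noise, and the algorithm cannot separate this noise from the conditional means. We ask whether this makes SOCO harder than deterministic online optimization, and by how much.

The table gives the answer in terms of asymptotic minimax values. The first row is in expectation, and the others are at any fixed confidence level.

| Problem | Deterministic regret | Stochastic regret |
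|---|---|---|
| Linear losses (Section 3) | $\mathrm{Det}_T$ | $2\,\mathrm{Det}_T$ |
| Stochastic exp-concavity (Section 4) | $\frac d{2\alpha}\log T$ | $\frac{2d}\alpha\log T$ |
| $K$ experts, quadratic loss (Section 5) | $\frac12\log K$ | $2\log K$ |

In the last two rows the dependence on the confidence level is described by

$$\Psi(H,\delta)=\Big(\sqrt H+\sqrt{H+\log(\delta^{-1})}\Big)^2,$$

with $H=\frac d2\log T$ or $H=\log K$. Section 6 shows that the factor four already appears for a gaussian forecaster with one parameter.

The gap comes entirely from the supremum in (1), since the deterministic constants remain achievable against each fixed $x$. This distinction matters for Theorem 7 of Wintenberger (2021), which gives the leading term $\frac{3d}{2\alpha}\log T$ for Online Newton Step (ONS). That theorem is stated for $Regret_T$, but its proof treats a fixed competitor. Our Theorem 3 shows that no algorithm satisfies the bound with the supremum. Theorem 4 supplies a bound that holds with the supremum and has the optimal constant.

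The deterministic constants are classical; see Cover (1967), Haussler et al. (1998), Vovk (2001) and Abernethy et al. (2009). Fast rates in deviation were obtained by Wintenberger (2017, 2021), Mehta (2017), van der Hoeven et al. (2023) and Liautaud et al. (2026). These works spend part of the curvature on a martingale term, and lose constant factors in doing so. To our knowledge, no lower bound separating the leading constant of (1) from the deterministic one was known. A factor two also arises in the symmetrization bound of Rakhlin et al. (2015). In our linear problems that factor is slack for the deterministic regret and exact for the stochastic one. Lattimore (2023) and Chen et al. (2026) give lower bounds for self-normalized martingales under adaptive designs. Here such a martingale and the observed regret must be extremal at the same competitor, whatever the algorithm does.

A drift that is invisible in the observed filtration is an old idea. It appears in insider trading (Back, 1992) and in all-pass time series (Breidt et al., 2001). Our sign process is a finite-buffer relative of the constructions of Burke (1956) and Pitman (1975). We combine it with the usual stochastic adversary for quadratic losses (Vovk, 2001; Abernethy et al., 2009), run with a larger gain. The upper bounds use the method of mixtures (de la Peña et al., 2004), inequalities of Delyon (2009) and Tropp (2011), defensive forecasting (Chernov et al., 2010), and a smoothing argument in the manner of Krylov (2020).

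## 2 Preliminaries and assumptions

An algorithm computes $x_t\in\mathcal K$ from the past losses, possibly with an independent random seed. In the lower bounds it also knows $T$ and $\delta$. We write $\Pi_a$ for the projection on $[-a,a]$. The longer proofs are in Appendix A.

For fast rates, put $g_t=\nabla\ell_t(x_t)$ and $Y_t(x)=g_t^\top(x_t-x)$. We use three conditions, each holding almost surely for every $t$.

**(H1)** The convex body $\mathcal K$ has diameter $D$, and $\ell_t$ is continuously differentiable with integrable gradient.

**(H2)** For a constant $\alpha>0$ and all $x,y\in\mathcal K$,
$$L_t(y)-L_t(x)\le\mathbb E_{t-1}[\nabla\ell_t(y)^\top(y-x)]-\frac\alpha2\mathbb E_{t-1}[(\nabla\ell_t(y)^\top(y-x))^2].$$

**(H3)** For a constant $G>0$, all $k\ge1$ and all $x\in\mathcal K$,
$$\mathbb E_{t-1}[Y_t(x)^{2k}]\le k!\,(GD)^{2(k-1)}\mathbb E_{t-1}[Y_t(x)^2],\qquad\mathbb E_{t-1}[\|g_t\|^{2k}]\le k!\,G^{2k}.$$

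They follow from the conditions of the same names in Wintenberger (2021), with $G=G_{\psi_2}\vee G_2$. Gradients bounded by $G$ satisfy both versions of (H3).

**Definition 1.** Given a class of environments, $\mathcal R_T(\delta)$ is the infimum of the numbers $u$ such that some algorithm satisfies $\mathbb P(Regret_T>u)\le\delta$ throughout the class. In asymptotic statements $\delta$ may vary, but stays bounded away from $1$.

We now build the process behind the lower bounds. Fix an integer $n\ge1$ and $p\in(0,1]$. Take independent fair signs $e_1,\dots,e_T$, Bernoulli$(p)$ switches $s_1,\dots,s_T$, and $N_{T+1}$ uniform on $\{-n,\dots,n\}$. Define a counter *backwards in time* by

$$N_t=\Pi_n(N_{t+1}+s_te_t),$$

and let $\mathcal F_t=\sigma(s_1,\dots,s_T,\ e_1,\dots,e_t,\ N_1,\dots,N_{t+1})$. Set

$$\beta_t=\mathbf 1\{N_t=n\}-\mathbf 1\{N_t=-n\},\qquad\kappa_t=2-|\beta_t|,\qquad\phi_t=2N_t-\beta_t.$$

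**Proposition 1.** *The conditional mean $m_t=\mathbb E_{t-1}[e_t]$ equals $s_t\beta_t$. Given $\mathcal F_{t-1}$, the noise $e_t-m_t$ is either zero or a fair sign. Moreover,*

$$m_t=\kappa_{t+1}s_te_t+\phi_{t+1}-\phi_t.\tag{2}$$

*If $p=1$, then*

$$\mathbb E\max_{k\le T}\Big|\sum_{t\le k}(m_t-2e_t)\Big|\le4n+4\sqrt{T/n}.\tag{3}$$

**Proof.** Condition on the switches. When $s_t=1$, each value $j$ of $N_t$ comes from exactly two pairs $(N_{t+1},e_t)$. They are $(j-1,1)$ and $(j+1,-1)$ if $|j|<n$. They are $(n-1,1)$ and $(n,1)$ if $j=n$, and their opposites if $j=-n$. Hence every $N_t$ is uniform, and the two pairs are equally likely given $N_t$. When $s_t=0$, the sign $e_t$ is independent of $N_t$.

The earlier counters are functions of $N_t$ and $e_1,\dots,e_{t-1}$, and these signs are independent of $(N_{t+1},e_t)$. Conditioning on $\mathcal F_{t-1}$ therefore amounts to conditioning on $N_t$. This proves the first two claims.

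Identity (2) is checked on the pairs just listed, and both sides vanish when $s_t=0$. For $p=1$, the sum in (3) equals $\phi_{k+1}-\phi_1-\sum_{t\le k}|\beta_{t+1}|e_t$. We have $|\phi_t|\le2n$, and the last summands are reverse martingale differences of variance at most $1/n$. Doob's inequality gives (3). ∎

The proof also describes the process forwards in time. When $s_t=1$ and $|N_t|<n$, a fair sign is emitted and subtracted from the counter. When $s_t=1$ and $|N_t|=n$, the sign is forced, and an auxiliary coin decides whether the counter moves.

If we freeze the switches, $N_1$ and the auxiliary coins, then $m_t$ becomes the conditional mean given the past signs alone. By averaging, a lower bound for a given algorithm persists for some frozen value. Thus the lower bounds of Sections 4 and 5 hold for the natural filtration of the observations.

## 3 The stochastic regret is doubled for linear losses

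In this section $\mathcal K$ is any compact convex set and $\ell_t(x)=-z_t^\top x$. The observed vectors $z_t$ lie in a compact set $\mathcal Z=-\mathcal Z$. We assume that at least one of these losses is non-constant on $\mathcal K$. Let $\mathrm{Det}_T$ be the minimax regret over deterministic sequences. Let $\mathrm{Sto}_T$ be the minimax value of $\mathbb E[Regret_T]$ over adapted sequences.

**Theorem 2.** *As $T\to\infty$, we have $\mathrm{Sto}_T/\mathrm{Det}_T\to2$.*

After centering, the theorem covers any fixed number of experts with losses in $[0,1]$, whether or not $\mathrm{Det}_T$ is known explicitly. For two experts, the value $\sqrt{T/(2\pi)}$ of Cover (1967) becomes $\sqrt{2T/\pi}$.

## 4 ONS achieves the optimal fast-rate constant

We fix $\mathcal K$, $\alpha$ and $G$, and consider all environments satisfying (H1)–(H3).

### 4.1 A lower bound for every algorithm

**Theorem 3.** *If $T\to\infty$ and $\log(\delta^{-1})=O(\log T)$, then*

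$$\mathcal R_T(\delta)\ge\frac{1-o(1)}\alpha\,\Psi\Big(\frac d2\log T,\delta\Big)\ge(1-o(1))\frac{2d}\alpha\log T.$$

*The bound is obtained with convex quadratic losses whose gradients are bounded by $G$.*

The idea at fixed $\delta$ is as follows. The environment emits $\theta_t+e_t$ and updates $\theta_{t+1}\approx\theta_t+ce_t/t$. Since the signs look fair, an algorithm cannot do much better than predict $\theta_t$. Under half the squared loss, the competitor $\theta_{T+1}$ gains about $(c-c^2/2)\log T$ in observed loss, which is largest at $c=1$. By (2), the linear term doubles when losses are replaced by conditional risks. The gain becomes $(2c-c^2/2)\log T$, which equals $2\log T$ at $c=2$.

### 4.2 The analysis of ONS against all competitors at once

ONS (Hazan et al., 2007) starts from $x_1\in\mathcal K$ and $A_0=(\gamma D)^{-2}I_d$. It sets $A_t=A_{t-1}+g_tg_t^\top$. The next prediction is the projection of $x_t-\gamma^{-1}A_t^{-1}g_t$ on $\mathcal K$ in the norm defined by $A_t$.

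**Theorem 4.** *Assume (H1)–(H3). Let $\gamma,\lambda>0$ and $0<\eta\le1$ satisfy $(1+\eta)(\gamma+\lambda)\le\alpha$. Put*

$$\nu_T=2\log(4T^2/\delta),\qquad H_T=\frac12+\frac d2\log\big(1+(\alpha GD)^2T\nu_T\big).$$

*With probability at least $1-3\delta$, ONS with parameter $\gamma$ satisfies, for all $T\ge1$,*

$$Regret_T\le\frac{H_T}\gamma+\frac{H_T+\log(\delta^{-1})}\lambda+\frac{12\alpha G^2D^2}\eta\big(6d\log\nu_T+\log(\delta^{-1})\big).$$

For a fixed competitor the second $H_T$ disappears, and letting $\gamma\uparrow\alpha$ gives the constant $d/(2\alpha)$. With the supremum, the choice $\gamma=\alpha/3$ of Wintenberger (2021) gives the upper bound $9d/(4\alpha)$.

**Corollary 5.** *If $\log(\delta^{-1})=o(\log T)$, then $\mathcal R_T(\delta)\sim\frac{2d}\alpha\log T$, and ONS with $\gamma=\alpha/2$ attains this value. If $\log(\delta^{-1})=O(\log T)$ and $\alpha GD\le1/4$, then the first bound of Theorem 3 is tight within a factor $1+7\alpha GD+o(1)$.*

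**Proof.** Apply Theorem 4 with $\delta/3$. For the first claim, take $\lambda=\alpha/(1+\eta)-\alpha/2$ and let $\eta\downarrow0$. For the second, take $\eta=4\alpha GD$, optimize under the constraint $\gamma+\lambda=\alpha/(1+\eta)$, and use $\log(\delta^{-1})\le\Psi$. ∎

## 5 The exact regret in Stochastic Online Aggregation

Let $y_t\in[0,1]$ and $\ell_t(x)=(x-y_t)^2$. The algorithm sees $K$ predictable forecasts $f_{t,i}\in[0,1]$ before choosing $x_t$. The regret is now $\max_i\sum_{t\le T}(L_t(x_t)-L_t(f_{t,i}))$.

We use defensive forecasting with the rates $\gamma_k=4k/J$, $1\le k\le J$, where $J=\lceil\log K\rceil+1$. Define

$$r_{t,i,k}(x,y)=\gamma_k(f_{t,i}-x)(y-x)-\gamma_k^2(f_{t,i}-x)^2/8,$$

$$F_t(x,y)=\sum_{i,k}\exp\Big(r_{t,i,k}(x,y)+\sum_{u<t}r_{u,i,k}(x_u,y_u)\Big).$$

The algorithm predicts a root $x_t$ of $F_t(x,1)-F_t(x,0)$. This continuous function is non-negative at $\min_if_{t,i}$ and non-positive at $\max_if_{t,i}$. We take its smallest root between these points, so $x_t$ is a convex combination of the forecasts.

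**Theorem 6.** *The observed regret of this algorithm never exceeds $\frac12\log(KJ)$. With probability at least $1-\delta$, for all $T\ge1$,*

$$Regret_T\le\frac12\min_{1\le k<J}\Big\{\frac{\log(KJ)}{k/J}+\frac{\log(K/\delta)}{1-k/J}\Big\}.\tag{4}$$

*If $K\to\infty$, $T\ge K^2$ and $\log(\delta^{-1})=O(\log K)$, then the bound (4) and $\mathcal R_T(\delta)$ are both equivalent to*

$$\frac12\Big(\sqrt{\log K}+\sqrt{\log(K/\delta)}\Big)^2.$$

A single algorithm, which knows neither $T$ nor $\delta$, therefore attains the sharp deterministic constant and the sharp stochastic constants together.

## 6 Gaussian probabilistic forecasting of time series

Suppose that $y_t$ has conditional law $P_t=\mathcal N(\mu_t,1)$ given its past, with $\mu_t\in\mathcal K=[-D/2,D/2]$. For the forecasters $\mathcal N(x,1)$ and the logarithmic score,

$$Regret_T=\sum_{t=1}^TKL(P_t,\mathcal N(x_t,1))-\min_{x\in\mathcal K}\sum_{t=1}^TKL(P_t,\mathcal N(x,1)).$$

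**Proposition 7.** *For all fixed $D>0$ and $\delta\in(0,1)$,*

$$2-o(1)\le\frac{\mathcal R_T(\delta)}{\log T}\le2(1+D^2)+o(1).$$

When $\mu_t$ is constant, the sample mean has expected regret equivalent to $\frac12\log T$. This is the price of one parameter in the Bayesian information criterion. Once $\mu_t$ may depend on the past, the price is at least four times as large, however narrow its range.

## 7 Conclusion and future works

Choosing the competitor in hindsight multiplies the minimax regret by two for linear losses, and by four in the fast-rate problems studied here. Our SOCO lower bounds are asymptotic, with $d$ fixed. Under (H1)–(H3) alone, we have not found the exact constant when $\log(\delta^{-1})$ is of order $\log T$; Corollary 5 gives it only in the limit $\alpha GD\to0$. The corresponding factors for nonparametric classes of forecasters also remain to be found.

## Appendix A. Proofs of the main results

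### A.1 Proof of Theorem 2

Let $h(y)=\max_{x\in\mathcal K}x^\top y$, and define

$$u_T=h,\qquad u_{t-1}(y)=\max_{z\in\mathcal Z}\tfrac12\big(u_t(y+z)+u_t(y-z)\big).$$

Then $U_T:=u_0(0)$ is the maximum of $\mathbb E[h(\sum_te_tz_t^*)]$ over all $z_t^*\in\mathcal Z$ that are functions of the fair signs $e_1,\dots,e_{t-1}$. Playing $z_t=e_tz_t^*$ shows that $\mathrm{Det}_T\ge U_T$. A constant $z_t^*$ with non-constant loss shows that $\liminf U_T/\sqrt T>0$. Below, $C$ denotes constants depending only on $\mathcal K$ and $\mathcal Z$.

*Upper bounds.* By induction, $u_t$ is convex and $u_t(y+y')-u_t(y)\le h(y')$. Put $\tilde u_t(y)=\mathbb E[u_t(y+T^{1/3}Z)]$, with $Z$ a standard gaussian vector. This function is convex, its gradient lies in $\mathcal K$, and $u_t\le\tilde u_t\le u_t+CT^{1/3}$. Its third derivatives are bounded by $CT^{-2/3}$. The inequality $\tilde u_{t-1}(y)\ge\frac12(\tilde u_t(y+z)+\tilde u_t(y-z))$ and Taylor's formula give

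$$\tilde u_t(y)+\tfrac12z^\top\nabla^2\tilde u_t(y)z\le\tilde u_{t-1}(y)+CT^{-2/3},\qquad z\in\mathcal Z.\tag{5}$$

Let $S_t=z_1+\dots+z_t$ and predict $x_t=\nabla\tilde u_t(S_{t-1})$. By (5),

$$\tilde u_t(S_t)\le\tilde u_{t-1}(S_{t-1})+z_t^\top x_t+CT^{-2/3}.$$

Summing shows that the observed regret is at most $U_T+CT^{1/3}$. In particular $\mathrm{Det}_T\sim U_T$.

Next let $M_t=\sum_{u\le t}(\mathbb E_{u-1}[z_u]-z_u)$. The conditional covariance of $z_t$ is dominated by $\mathbb E_{t-1}[z_tz_t^\top]$, and $\nabla^2\tilde u_t\succeq0$. Thus (5) yields $\mathbb E[\tilde u_t(M_t)]\le\mathbb E[\tilde u_{t-1}(M_{t-1})]+CT^{-2/3}$, and so $\mathbb E[h(M_T)]\le U_T+CT^{1/3}$. By subadditivity of $h$, $Regret_T$ is at most the observed regret plus $h(M_T)$ plus a centered martingale. Hence $\mathrm{Sto}_T\le2U_T+CT^{1/3}$.

*Lower bound.* Round the optimal $z_t^*$ to a point $v_{j_t}$ of a fixed $\varepsilon$-net $\{v_1,\dots,v_k\}\subset\mathcal Z$. Attach to each $v_j$ an independent copy of the process of Proposition 1, with $p=1$ and $n=\lceil T^{1/3}\rceil$. At time $t$, advance copy $j_t$ by one step, call its sign $e_t$ and its conditional mean $m_t$, and play $z_t=e_tv_{j_t}$.

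The signs so obtained are iid and fair. Therefore every algorithm has $\mathbb E[m_tv_{j_t}^\top x_t]=\mathbb E[e_tv_{j_t}^\top x_t]=0$. Applying (3) to each copy gives

$$\mathbb E[Regret_T]=\mathbb E\,h\Big(\sum_tm_tv_{j_t}\Big)\ge2\,\mathbb E\,h\Big(\sum_te_tv_{j_t}\Big)-CkT^{1/3}\ge2U_T-C\varepsilon\sqrt T-CkT^{1/3}.$$

Let $T\to\infty$ and then $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 3

We first treat a normalized problem. Fix $r\ge1$ and set

$$c=1+r,\qquad p=\frac{r+1}{2r},\qquad q=1-p.$$

These parameters satisfy

$$2qc+2p=c,\qquad qc^2/p=r^2-1.\tag{6}$$

Let $n=\lceil\log T\rceil$, $w_t=1/(t+n^4)$ and $H=\frac d2\log T$. Run $d$ independent copies of the process of Proposition 1 in consecutive phases of length $T$. Within each phase define

$$\theta_t=c\sum_{u<t}w_ue_u,\qquad a_t=\theta_{T+1}-\theta_t,\qquad1\le t\le T+1.$$

For a sequence $b$ indexed by all $dT$ rounds, write

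$$S(b)=\sum m_tb_t,\qquad V(b)=\sum b_t^2,\qquad\Gamma(b)=S(b)-V(b)/2.$$

The loss $u\mapsto\frac12(u-\theta_t-e_t)^2$ has conditional risk $\frac12-m_tb_t+\frac12b_t^2$ at $u=\theta_t+b_t$. So $\Gamma(a)-\Gamma(b)$ is the regret of these predictions against the terminal value $\theta_{T+1}$ of each phase. We call $b$ a *strategy* if each $b_t$ is a function of the earlier signs.

**Lemma 8.** *Fix $\varepsilon\in(0,1)$. Let $E(b)$ be the event that all $|\theta_t|\le\varepsilon$ and that*

$$\Gamma(a+\Delta)-\Gamma(b)\ge(c^2-2\varepsilon)H\quad\text{for every constant shift }|\Delta|\le4/\sqrt T.$$

*For $T\ge T_0(d,r,\varepsilon)$, every strategy satisfies $\mathbb P(E(b))\ge e^{-(r^2-1+\varepsilon)H}$. If $r=1$, it also satisfies $\mathbb P(E(b))\ge1-\varepsilon$.*

**Proof.** Steps 1–4 concern a single phase. Put $\Lambda=\sum_{t\le T}w_t\sim\log T$. We shall use $\sum_{u>t}w_u^2\le w_t$ and $\sum_uw_u^2\le n^{-4}$.

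*Step 1: a change of measure.* Let $\bar a_t=\Pi_{1/n}(a_t)$ and $\mathcal B_t=\sigma(N_{T+1};\,e_u,s_u,\ u\ge t)$. Define $\mathbb Q$ backwards in time: $N_{T+1}$ is uniform, $e_t$ is fair given $\mathcal B_{t+1}$, and

$$\mathbb Q(s_t=1\mid e_t,\mathcal B_{t+1})=p+qe_t\bar a_{t+1}.$$

For $n\ge2$ this probability lies in $[1/4,1]$. If $r=1$, then $\mathbb Q=\mathbb P$. Writing $\mathbb E^t=\mathbb E_{\mathbb Q}[\,\cdot\mid\mathcal B_{t+1}]$, we have

$$\mathbb E^t[e_t]=0,\qquad\mathbb E^t[s_t]=p,\qquad\mathbb E^t[s_te_t]=q\bar a_{t+1}.\tag{7}$$

The signs are still iid and fair under $\mathbb Q$. Doob's inequality gives $\max|a_t|=O_{\mathbb Q}(n^{-2})$, where $O_{\mathbb Q}$ denotes boundedness in probability. Hence $\bar a=a$ and $\max|\theta_t|\le\varepsilon$ with $\mathbb Q$-probability tending to one.

Also $\sum_ta_t^2=c^2\sum_{u,v}(u\wedge v)w_uw_ve_ue_v$. The diagonal part equals $c^2\Lambda+O(1)$. The rest is centered, with variance $4c^4\sum_{u<v}u^2w_u^2w_v^2\le4c^4\Lambda$. Therefore

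$$\sum_ta_t^2=c^2\Lambda+O_{\mathbb Q}(\sqrt\Lambda),\qquad\mathbb E_{\mathbb Q}\sum_ta_t^2=O(\Lambda).\tag{8}$$

*Step 2: the counter is rarely at the boundary.* We have

$$N_t^2=N_{t+1}^2+2N_{t+1}s_te_t+s_t-(2n+1)s_t\mathbf 1\{N_{t+1}=ne_t\}.$$

By (7), $\mathbb E^t[2N_{t+1}s_te_t+s_t]\le2q+p\le2$. Moreover $\mathbb E^t[s_t\mathbf 1\{N_{t+1}=ne_t\}]\ge|\beta_{t+1}|/8$. Thus

$$\frac{2n+1}8\,\mathbb E_{\mathbb Q}|\beta_{t+1}|\le2+\mathbb E_{\mathbb Q}[N_{t+1}^2-N_t^2].$$

Multiply by $w_t$ and sum. Since $w_t$ decreases, summation by parts bounds the contribution of the last term by $w_1n^2\le1$. This proves the first bound in

$$\sum_tw_t\,\mathbb E_{\mathbb Q}|\beta_{t+1}|=O(1),\qquad\mathbb E_{\mathbb Q}\sum_t|\beta_{t+1}|a_{t+1}^2=O(\sqrt\Lambda).\tag{9}$$

The second follows by Cauchy–Schwarz, because $\mathbb E_{\mathbb Q}[a_{t+1}^4]\le3c^4w_t^2$.

*Step 3: the gain of the competitor.* From (2), $a_t=a_{t+1}+cw_te_t$ and $a_{T+1}=0$, we get

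$$\sum_tm_ta_t=\sum_t\kappa_{t+1}s_te_ta_{t+1}+c\sum_t\kappa_{t+1}s_tw_te_t^2+c\sum_tw_te_t\phi_{t+1}-\phi_1a_1.\tag{10}$$

The last two terms are $O_{\mathbb Q}(1/n)$. In the first two sums, replace each summand by its $\mathbb E^t$-expectation. The errors are reverse martingales with variance $O(\Lambda)$. By (6)–(9),

$$\sum_tm_ta_t=(2qc^2+2pc)\Lambda+O_{\mathbb Q}(\sqrt\Lambda)=c^2\Lambda+O_{\mathbb Q}(\sqrt\Lambda).$$

By (8), $\sum|a_t|=O_{\mathbb Q}(\sqrt{T\Lambda})$. Then (2) and (7) give $\sum m_t=O_{\mathbb Q}(\sqrt{T\Lambda})$. Uniformly over $|\Delta|\le4/\sqrt T$, the phase therefore contributes $c^2\Lambda/2+O_{\mathbb Q}(\sqrt\Lambda)$ to $\Gamma(a+\Delta)$.

*Step 4: the likelihood ratio.* It equals $\prod_t(1+\xi_t)$, where $\xi_t=e_t\bar a_{t+1}(s_t-p)/p$. We have $|\xi_t|\le|\bar a_{t+1}|\le1/n$, and (7) gives $\mathbb E^t[\xi_t]=\mathbb E^t[\xi_t^2]=q\bar a_{t+1}^2/p$. Hence

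$$\mathbb E^t[\log(1+\xi_t)]=\Big(\frac q{2p}+O(1/n)\Big)\bar a_{t+1}^2,\qquad\mathbb E^t[\log^2(1+\xi_t)]=O(\bar a_{t+1}^2).$$

From now on $\mathbb P$ and $\mathbb Q$ are the product laws over the $d$ phases. By (6), (8) and Step 3,

$$\Gamma(a+\Delta)=c^2H+o_{\mathbb Q}(H),\qquad\log\frac{d\mathbb Q}{d\mathbb P}=(r^2-1)H+o_{\mathbb Q}(H),\qquad KL(\mathbb Q,\mathbb P)=O(H),\tag{11}$$

where the first estimate is uniform in $\Delta$.

*Step 5: the gain of the algorithm.* Let $b$ be a strategy and $\lambda\in\mathbb R$. Under $\mathbb P$, both

$$\exp\Big(2\lambda\sum e_tb_t-2\lambda^2V(b)\Big)\quad\text{and}\quad\exp\Big(2\lambda\sum(m_t-e_t)b_t-2\lambda^2V(b)\Big)$$

have expectation at most one. The first is the terminal value of a supermartingale in the filtration of the signs, and the second of a supermartingale in $(\mathcal F_t)$. By Cauchy–Schwarz,

$$\mathbb E_{\mathbb P}\exp\big(\lambda S(b)-2\lambda^2V(b)\big)\le1.\tag{12}$$

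Taking $\lambda=1/4$ gives $\mathbb P(\Gamma(b)>\varepsilon H)\le e^{-\varepsilon H/4}$. Together with (11), this settles the case $r=1$.

For $r>1$, put $A=32r^2$. At $\lambda=1/8$ the exponent in (12) is $\Gamma(b)/8+V(b)/32$. So the event $B=\{\Gamma(b)>0,\ V(b)>AH\}$ has $\mathbb P(B)\le e^{-r^2H}$. By (11), $\mathbb Q(B)\to0$ uniformly in $b$.

The stopped sequence $b'_t=b_t\mathbf 1\{\sum_{u\le t}b_u^2\le AH\}$ is again a strategy. By (12), $\mathbb E_{\mathbb P}e^{\lambda S(b')}\le e^{2\lambda^2AH}$ for all $\lambda$. Integrating over a gaussian $\lambda$ gives $\mathbb E_{\mathbb P}\exp(S(b')^2/(16AH))\le\sqrt2$. The entropy inequality then yields

$$\mathbb E_{\mathbb Q}[S(b')^2]\le16AH\big(KL(\mathbb Q,\mathbb P)+1\big)=O(H^2).$$

Under $\mathbb Q$, the variable $m_t$ is $\mathcal B_t$-measurable, and hence independent of all earlier signs. It is centered, because $(e,N)\mapsto(-e,-N)$ preserves $\mathbb Q$. Thus $\mathbb E_{\mathbb Q}[S(b')]=0$. By Cantelli's inequality, $\mathbb Q(S(b')\le\varepsilon H)\ge c_0$ for some $c_0>0$ independent of $T$ and $b$.

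On this event and outside $B$, we have $\Gamma(b)\le\varepsilon H$. With (11), it follows that for large $T$

$$\mathbb Q\Big(E(b)\cap\Big\{\log\frac{d\mathbb Q}{d\mathbb P}\le(r^2-1+\varepsilon/2)H\Big\}\Big)\ge\frac{c_0}2.$$

Hence $\mathbb P(E(b))\ge\frac{c_0}2e^{-(r^2-1+\varepsilon/2)H}$, which proves the lemma. ∎

We now embed this problem in SOCO. Translate $\mathcal K$ so that $0$ is an interior point. Choose $\sigma\ge1/(\alpha G)$, and then $\varepsilon$ so small that $[-\sigma\varepsilon,\sigma\varepsilon]^d\subset\mathcal K$. Use $d$ phases of length $\lfloor T/d\rfloor$, followed by zero losses. In phase $j$, with $x^{(j)}$ the $j$-th coordinate, let

$$y_t=\sigma\big(\Pi_\varepsilon(\theta_t)+e_t\big),\qquad\ell_t(x)=\frac\mu2\big(x^{(j)}-y_t\big)^2,\qquad\mu=\frac1{\alpha(\sigma+D)^2}.$$

On $\mathcal K$ we have $|x^{(j)}-y_t|\le\sigma+D$. The gradients are therefore bounded by $G$, and

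$$\alpha\big(\nabla\ell_t(x')^\top(x'-x)\big)^2\le\mu\big(x'^{(j)}-x^{(j)}\big)^2.$$

So (H1)–(H3) hold, and (H2) even holds pathwise.

Given its seed, an algorithm defines the strategy $b_t=x_t^{(j)}/\sigma-\theta_t$. On $E(b)$ no clipping occurs, and the vector of the $d$ terminal values of $\sigma\theta$ lies in $\mathcal K$. Hence

$$Regret_T\ge\mu\sigma^2\big(\Gamma(a)-\Gamma(b)\big)\ge\frac1\alpha\Big(\frac\sigma{\sigma+D}\Big)^2\big((1+r)^2-2\varepsilon\big)H.$$

By passing to subsequences, assume that $\log(\delta^{-1})/H\to k<\infty$. If $k=0$, take $r=1$. Otherwise take any $r\in[1,\sqrt{1+k})$. For small $\varepsilon$ and large $T$, Lemma 8 gives $\mathbb P(E(b))>\delta$. Letting $\varepsilon\downarrow0$, $r\uparrow\sqrt{1+k}$ and $\sigma\to\infty$ proves the theorem. ∎

The same losses confirm the deterministic entry of the table. For the observed regret, replace $m_t$ by $e_t$ and take $c=1$. Each phase has $\sum e_ta_t-\frac12\sum a_t^2=\Lambda/2+O_{\mathbb P}(\sqrt\Lambda)$, while $\mathbb E\exp(\sum e_tb_t-V(b)/2)\le1$. This gives the lower bound $(1-o(1))\frac d{2\alpha}\log T$. Inequality (13) below matches it with $\gamma=\alpha$.

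### A.3 Proof of Theorem 4

Write $\widehat V_T(x)=\sum_{t\le T}Y_t(x)^2$ and $V_T(x)=\sum_{t\le T}\mathbb E_{t-1}[Y_t(x)^2]$.

By (H3), $\mathbb E\exp(\|g_t\|^2/(2G^2))\le2$. A union bound shows that, with probability at least $1-\delta$, we have $\|g_t\|^2\le G^2\nu_t$ for all $t$. On this event the ONS inequality of Appendix B.1 gives

$$\sum_{t\le T}Y_t(x)\le\frac\gamma2\widehat V_T(x)+\frac{H_T}\gamma,\qquad x\in\mathcal K.\tag{13}$$

Apply Delyon's inequality to $-\lambda Y_t(x)$. It shows that, for every $x\in\mathbb R^d$,

$$M_T(x)=\exp\Big(\lambda\sum_{t\le T}\big(\mathbb E_{t-1}[Y_t(x)]-Y_t(x)\big)-\frac{\lambda^2}6\big(\widehat V_T(x)+2V_T(x)\big)\Big)$$

is a supermartingale. Its logarithm is quadratic in $x$ with Hessian $-\lambda^2\Sigma_T$, where $\Sigma_T=\frac13\sum_{t\le T}(g_tg_t^\top+2\mathbb E_{t-1}[g_tg_t^\top])$. Its integral against $\mathcal N(x_1,D^2I_d)$ is therefore

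$$\det(I_d+\lambda^2D^2\Sigma_T)^{-1/2}\max_{x\in\mathbb R^d}\Big\{M_T(x)e^{-\|x-x_1\|^2/(2D^2)}\Big\}.$$

On the preceding event $\Sigma_T\preceq TG^2\nu_TI_d$. By Ville's inequality, outside a further event of probability $\delta$, we have for all $T$ and all $x\in\mathcal K$

$$\sum_{t\le T}\big(\mathbb E_{t-1}[Y_t(x)]-Y_t(x)\big)\le\frac\lambda6\big(\widehat V_T(x)+2V_T(x)\big)+\frac{H_T+\log(\delta^{-1})}\lambda.\tag{14}$$

For a fixed $x$ no integration is needed, and $H_T$ drops out of (14).

Combining (H2), (13) and (14) gives

$$R_T(x)\le\frac{H_T}\gamma+\frac{H_T+\log(\delta^{-1})}\lambda+\Big(\frac\gamma2+\frac\lambda6\Big)\widehat V_T(x)+\Big(\frac\lambda3-\frac\alpha2\Big)V_T(x).$$

We finally apply Lemma 9 with $j=\lceil\frac12\log_2\nu_T\rceil$. Since $\log\nu_T\ge1$, we have $5j\log2\le6\log\nu_T$. The resulting coefficient of $V_T(x)$ is at most $((1+\eta)(\gamma+\lambda)-\alpha)/2\le0$. The bound follows from $\gamma/2+\lambda/6\le\alpha/2$. ∎

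### A.4 Proof of Theorem 6

Let $W_t=F_t(x_t,y_t)$ and $W_0=KJ$. Hoeffding's lemma for a Bernoulli$(x)$ variable gives

$$xF_t(x,1)+(1-x)F_t(x,0)\le W_{t-1}.$$

At $x_t$ the two values of $F_t$ coincide, so both are at most $W_{t-1}$. Convexity in $y$ gives $W_t\le W_{t-1}$. With $v_{t,i}=f_{t,i}-x_t$, we deduce that for all $i$, $k$ and $T$,

$$\sum_{t\le T}v_{t,i}(y_t-x_t)\le\frac{\gamma_k}8\sum_{t\le T}v_{t,i}^2+\frac{\log(KJ)}{\gamma_k}.\tag{15}$$

Since $\ell_t(x_t)-\ell_t(f_{t,i})=2v_{t,i}(y_t-x_t)-v_{t,i}^2$, the choice $\gamma_J=4$ bounds the observed regret.

Let $k$ attain the minimum in (4), and put $\lambda=4-\gamma_k$. By Hoeffding's lemma, Ville's inequality and a union bound, with probability at least $1-\delta$ we have for all $i$ and $T$

$$\sum_{t\le T}v_{t,i}(\mathbb E_{t-1}[y_t]-y_t)\le\frac\lambda8\sum_{t\le T}v_{t,i}^2+\frac{\log(K/\delta)}\lambda.$$

Add this to (15), multiply by two and subtract $\sum v_{t,i}^2$. This gives (4).

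The minimum of $A/u+B/(1-u)$ over $u\in(0,1)$ is $(\sqrt A+\sqrt B)^2$. In the stated regime the minimizer stays in a compact subset of $(0,1)$, while $J\to\infty$ and $\log J=o(\log K)$. So the bound (4) is equivalent to $\frac12\Psi(\log K,\delta)$.

For the lower bound, use Lemma 8 with one phase of length $K^2$, so that $H=\log K$. Take

$$\sigma=\frac1{2+2\varepsilon},\qquad y_t=\frac12+\sigma\big(\Pi_\varepsilon(\theta_t)+e_t\big),\qquad f_{t,i}=\frac iK.$$

After this phase set $y_t=f_{t,i}=0$, which cannot decrease the regret. An algorithm defines the strategy $b_t=(x_t-\frac12)/\sigma-\theta_t$. On $E(b)$, some expert is within $1/K$ of $\frac12+\sigma\theta_{K^2+1}$. This expert corresponds to a shift $|\Delta|\le4/K$. Hence

$$Regret_T\ge2\sigma^2\big((1+r)^2-2\varepsilon\big)\log K.$$

We conclude by choosing $r$ and $\varepsilon$ as in A.2. ∎

### A.5 Proof of Proposition 7

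The gradient at any point of $\mathcal K$ is conditionally gaussian, with variance one and mean in $[-D,D]$. So (H2) holds with $\alpha=1/(1+D^2)$, and (H3) holds for some $G=G(D)$. Corollary 5 gives the upper bound.

For the lower bound, let $(e_t)_{t\ge1}$ be iid standard gaussian. Define $n$, $w_t$, $\theta_t$ and $a_t$ as in A.2, with $d=1$ and $c=2$. Put

$$\rho=1-n^{-2},\qquad m_t=(1-\rho^2)\sum_{k\ge0}\rho^ke_{t+k},\qquad\mathcal F_t=\sigma(m_1,e_1,\dots,e_t).$$

Since $m_t=(1-\rho^2)e_t+\rho m_{t+1}$, we have $\mathcal F_{t-1}=\sigma(m_t,e_1,\dots,e_{t-1})$. Also $\mathrm{Var}(m_t)=\mathrm{Cov}(m_t,e_t)=1-\rho^2$. Thus $e_t$ has conditional law $\mathcal N(m_t,\rho^2)$.

Identity (2) holds with $s_t=1$, $\kappa_t=1+\rho$ and $\phi_t=\rho m_t/(1-\rho)$, where $\mathbb E[\phi_t^2]\le2n^2$. Hence (10) holds, and its last two terms are again $O_{\mathbb P}(1/n)$. Its first term is a reverse martingale of variance $O(\Lambda)$. The factors $e_t^2$ add only $O(1)$ to the variances in (8) and (10). Therefore

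$$\Gamma(a)=2(1+\rho)\Lambda-2\Lambda+O_{\mathbb P}(\sqrt\Lambda)=(2+o_{\mathbb P}(1))\log T.$$

Inequality (12) remains true, because the two conditional variances are $1$ and $\rho^2$. So $\mathbb P(\Gamma(b)>\varepsilon\log T)\le T^{-\varepsilon/4}$ for every strategy.

Now define

$$\mu_t=\Pi_{D/2}\big((\theta_t+m_t)/\rho\big),\qquad y_t=\mu_t+(e_t-m_t)/\rho.$$

The conditional law of $y_t$ is $\mathcal N(\mu_t,1)$. We have $\max_{t\le T}|m_t|=O_{\mathbb P}(\sqrt{\log T}/n)$ and $\max_t|\theta_t|=o_{\mathbb P}(1)$. With probability tending to one, no clipping occurs and $\theta_{T+1}/\rho\in\mathcal K$.

On this event the algorithm behaves as it would on the sequence $(\theta_t+e_t)/\rho$. For that sequence, $b_t=\rho x_t-\theta_t$ is a strategy. Hence $Regret_T\ge\rho^{-2}(\Gamma(a)-\Gamma(b))$, which gives the lower bound. Finally, once $m_1$ is frozen, $(\mathcal F_t)$ is the natural filtration of $(y_t)$. By averaging, the bound holds for some frozen value. ∎

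## Appendix B. Auxiliary results

### B.1 Inequalities from the literature

*Ville (1939).* A non-negative supermartingale with constant initial value $M_0$ exceeds $M_0/\delta$ at some time with probability at most $\delta$.

*Hazan et al. (2007).* For arbitrary vectors $g_t$ and all $x\in\mathcal K$, the analysis of ONS gives

$$\sum_{t\le T}Y_t(x)\le\frac\gamma2\sum_{t\le T}Y_t(x)^2+\frac1{2\gamma}\Big(1+\log\frac{\det A_T}{\det A_0}\Big).$$

*Delyon (2009).* For all real $z$, $e^{z-z^2/6}\le1+z+z^2/3$. Indeed, the logarithm of the right side minus that of the left side vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$.

*Tropp (2011).* For a fixed symmetric matrix $Z$ and a random symmetric matrix $X$ with $e^X$ integrable,

$$\mathbb E\,\mathrm{tr}\exp(Z+X)\le\mathrm{tr}\exp(Z+\log\mathbb Ee^X).$$

Since $\log A\preceq A-I$, it follows that $\mathrm{tr}\exp\big(\sum_{t\le T}(X_t-\mathbb E_{t-1}[e^{X_t}-I])\big)$ is a supermartingale for any adapted sequence of such matrices.

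### B.2 A Poissonian inequality uniform in the competitor

Wintenberger (2021) compares $\widehat V_T(x)$ with $V_T(x)$ for a fixed $x$. A union bound over a net of polynomial size in $T$ would add a multiple of $\log T$ and spoil the constant. A matrix inequality on each cell of a much coarser net avoids this loss.

**Lemma 9.** *Assume (H1) and (H3), and let $0<\eta\le1$. With probability at least $1-\delta$, the following holds for all $T$, all $x\in\mathcal K$ and all integers $j\ge1$ such that $\max_{t\le T}\|g_t\|\le2^jG$:*

$$\widehat V_T(x)\le(1+\eta)V_T(x)+\frac{24G^2D^2}\eta\big(5jd\log2+\log(\delta^{-1})\big).$$

**Proof.** Conditional expectations are taken under a regular conditional law of $g_t$. By continuity, (H3) then holds for all $x$ simultaneously. Put $B=GD$ and $\vartheta=\eta/(12B^2)$.

Fix $j$ and let $\rho=2^{-j}D$. Choose a $\rho$-net of $\mathcal K$, contained in $\mathcal K$, with at most $2^{(j+2)d}$ points. For each net point $x^0$, set

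$$v_t=\big(Y_t(x^0),\,\rho g_t\big)\mathbf 1\{\rho\|g_t\|\le B\}\in\mathbb R^{d+1},\qquad X_t=\vartheta v_tv_t^\top.$$

By (H3), $e^{X_t}$ is integrable. Also $e^{X_t}-I\preceq\vartheta e^{\vartheta\|v_t\|^2}v_tv_t^\top$. Apply Ville's inequality to the matrix supermartingale of B.1 at level $\delta_j=\delta\,2^{-j-(j+2)d}$, and take a union bound over $j$ and $x^0$. With probability at least $1-\delta$, for all $T$ and all $u\in\mathbb R^{d+1}$,

$$\sum_{t\le T}(u^\top v_t)^2\le\sum_{t\le T}\mathbb E_{t-1}\big[(u^\top v_t)^2e^{\vartheta\|v_t\|^2}\big]+\frac{\|u\|^2}\vartheta\log\frac{d+1}{\delta_j}.$$

Given $x$, choose $x^0$ within distance $\rho$ and take $u=(1,(x^0-x)/\rho)$. Then

$$\|u\|^2\le2,\qquad u^\top v_t=Y_t(x)\mathbf 1\{\|g_t\|\le2^jG\},\qquad\|v_t\|^2\le2Y_t(x)^2+3B^2.$$

Expanding the exponential and using (H3), each conditional expectation is at most

$$e^{3\vartheta B^2}\sum_{k\ge0}(k+1)(2\vartheta B^2)^k\,\mathbb E_{t-1}[Y_t(x)^2]=\frac{e^{\eta/4}}{(1-\eta/6)^2}\,\mathbb E_{t-1}[Y_t(x)^2].$$

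The prefactor is convex in $\eta$, equals $1$ at $\eta=0$, and is less than $2$ at $\eta=1$. It is therefore at most $1+\eta$. Finally, $\log((d+1)/\delta_j)\le5jd\log2+\log(\delta^{-1})$. ∎
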